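# On the solution existence of implicit quasivariational inequalities with Lipschitz and with rough equality constraints

Claude

*Autonomous unpublished manuscript*

Kien, Wong and Yao stated a finite-dimensional existence theorem for implicit quasivariational inequalities in which the data are only separately closed, concavity is required only on the constraint set, and this set may have empty interior. We show that the statement is false in the plane, and we examine how much of it survives when the constraint is a moving system of linear equations. For a Lipschitz constraint whose interior fixed points form a Lipschitz manifold of the expected dimension, it holds exactly when the constraint is constant on one of its own values. Rough constraints behave in the opposite way. For one equation and Borel data, the statement holds for a Baire-generic constraint in the closure of the polynomials under the $\omega$-Hölder norm if and only if $\omega(t)/t\to\infty$ as $t\to0$. The same threshold is proved for separately continuous data and $c$ equations in $d+c$ unknowns, provided $c$ is at most the Radon–Hurwitz number of $d$.

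Keywords: Implicit quasivariational inequality, separate continuity, equality constraint, Baire category, Brouwer degree.

Mathematics Subject Classification 2020: 49J53, 47J20, 54E52, 54H25.

## 1 INTRODUCTION

Consider a compact convex set $K\subset R^m$, a subset $C$ of a Hausdorff topological vector space, multifunctions $\Gamma:K\to2^K$ and $\Phi:K\to2^C$, and a function $\psi:K\times C\times K\to R$. A solution of the problem $IQVI(K,\Gamma,\Phi,\psi)$ is a pair $(\hat x,\hat z)$ with

$$\hat x\in\Gamma(\hat x),\quad \hat z\in\Phi(\hat x),\quad \psi(\hat x,\hat z,y)\le0\ \ \forall y\in\Gamma(\hat x).$$

Put

$$M=\{x:x\in\Gamma(x)\},\qquad \varphi(x,y)=\inf_{z\in\Phi(x)}\psi(x,z,y),\qquad \Lambda=\{(x,y)\in M\times K:\varphi(x,y)\le0\}.$$

We call the data $(\Phi,\psi)$ *admissible* if:

(A1) the values of $\Phi$ are nonempty and compact, and they are convex on $M$;

(A2) all sections of $\Lambda$, with $x$ fixed or with $y$ fixed, are closed;

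(A3) $\psi(x,z,\cdot)$ vanishes at $x$ and is concave on $\Gamma(x)$ whenever $x\in M$, $z\in\Phi(x)$;

(A4) $\psi(x,\cdot,y)$ is convex and lower semicontinuous on $\Phi(x)$ whenever $x\in M$, $y\in\Gamma(x)$.

The problem goes back to Cubiotti and Yao [4], [5]. Kien, Wong and Yao [9] sought to dispense with interior points of $\Gamma(x)$. Their Theorem 3.1 asserts that admissible data always give a solution if $\Gamma$ is lower semicontinuous with nonempty convex values and $M$ is closed. The closest established results that we know are those of Cubiotti [3] and of Castellani, Giuli and Pappalardo [2, Theorems 3.2–3.4]. The latter theorems assume that the whole set $\{y\in K:\varphi(x,y)>0\}$ is convex. They also require that $\varphi$ extend suitably beyond $K$, or that $K$ be a polytope, or that $\Gamma(x)$ have full dimension on the boundary of $M$.

This convexity is used in [9, Lemma 3.1], but it does not follow from (A3), and Example 3.1 below refutes [9, Theorem 3.1] on a square. We therefore ask for which constraints without interior points the assertion is true. We study constraints given by moving linear equations, solved for a fixed group of variables, and obtain three results.

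* For Lipschitz constraints satisfying a manifold condition, the assertion holds only in the trivial case where the problem contains one with a fixed constraint set (Theorem 3.1).
* The assertion holds for constraints whose values cross one another at every scale, if $\varphi$ is separately continuous. For one equation it suffices that $\Lambda$ be Borel (Theorem 3.2).
* For one equation, and for systems up to a Radon–Hurwitz bound, such constraints are generic for every modulus of continuity weaker than the Lipschitz one. Failure is generic in $C^1$ (Theorem 3.3).

Thus an arbitrarily small rough perturbation of a linear equation can make the problem solvable for all admissible Borel data at once. Example 3.2 gives such a perturbation explicitly.

Section 2 fixes the setting and proves a fixed point theorem. Section 3 contains the main results.

## 2 PRELIMINARIES

Write $R^m=R^d\times R^c$ with $d,c\ge1$, and $x=(x',x'')$. The projection of a set $S$ to $R^d$ is denoted by $S'$. From now on $K$ has nonempty interior. Let $\mathcal A$ be the space of affine maps $R^d\to R^c$, with any norm. For a continuous map $g:K\to\mathcal A$, $x\mapsto g_x$, put

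$$L(x)=\{y\in R^m:y''=g_x(y')\},\qquad \Gamma_g(x)=K\cap L(x),\qquad h_g(x)=g_x(x')-x''.$$

We call $g$ a *constraint* if every $L(x)$ meets $\operatorname{int}K$. The fixed point set of $\Gamma_g$ is the compact set $M=M_g=\{x\in K:h_g(x)=0\}$.

The points $(q,g_x(q))\in\operatorname{int}K$ are dense in $\Gamma_g(x)$. For each of them, $\xi\mapsto(q,g_\xi(q))$ is a selection of $\Gamma_g$ near $x$. Hence $\Gamma_g$ is lower semicontinuous, so it meets the requirements of [9, Theorem 3.1]. A smooth partition of unity gives a continuous selection

$$p(x)\in\Gamma_g(x)\cap\operatorname{int}K$$

for which $p(x)'$ is smooth. It follows that the constraints form an open set in the uniform norm.

For admissible data and $x\in M$ put

$$F(x)=\{y\in\Gamma_g(x):\varphi(x,y)>0\}.$$

The first proposition is the reduction used in [9].

PROPOSITION 2.1 *The set $F(x)$ is convex, open in $\Gamma_g(x)$, and does not contain $x$. If it is empty, then $(x,z)$ is a solution for some $z$.*

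*Proof* The first statement follows from (A2) and (A3). By (A1), (A3) and (A4), the minimax theorem [1, p. 216, Theorem 5] gives

$$\min_{z\in\Phi(x)}\sup_{y\in\Gamma_g(x)}\psi(x,z,y)=\sup_{y\in\Gamma_g(x)}\varphi(x,y),$$

which proves the second. $\square$

A *continuum* will mean a compact connected set with more than one point. A subset of $R^m$ is *thin* if it is covered by countably many compact sets containing no continuum. We use three classical facts; see [6, Sections 1.2–1.4] and [10, Chapter V].

(T1) Thin sets have dimension at most zero. If $P,Q$ are disjoint closed sets and $E$ is thin, there is an open set $O\supset P$ with $\overline O\cap Q=\emptyset$ and $\partial O\cap E=\emptyset$.

(T2) If $\{x\}$ is a component of a compact set, then $x$ has arbitrarily small relatively clopen neighborhoods in that set.

(T3) If a continuum $S$ is not contained in a closed set $Q$, then every component of $S\cap Q$ meets $\partial Q$. In particular, each point of $S$ lies in arbitrarily small subcontinua.

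Hamilton [7] and Stallings [12] obtained fixed points of discontinuous single-valued maps by controlling them on boundaries of small neighborhoods. We adapt that idea to convex-valued multifunctions.

PROPOSITION 2.2 *Let $G:R^m\to2^K$ have convex values and let $E$ be thin. Call a continuous map $f:\Omega\to K$ on an open set $\Omega$ a local selection if $f(x)\in G(x)$ for $x\in\Omega\setminus E$. Suppose that every nonempty closed set $B\subset R^m$ meets an open set $U$ for which there is a local selection $f:\Omega\to K$, $\Omega\subset U$, such that:*

*(a) $f(\Omega)$ lies in a closed convex set $W$ disjoint from $U$;*

*(b) no continuum in $U\setminus\Omega$ meets $B$.*

*Then $G$ has a fixed point.*

*Proof* Suppose that it has none. Let $\Omega_0$ be the union of the domains of all local selections. A partition of unity gives a local selection $f_0$ on $\Omega_0$. By (T3) and the hypothesis for singletons $B$, the set $R^m\setminus\Omega_0$ contains no continuum. The fixed points of $f_0$ lie in $E$. Hence the closed set

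$$T=(R^m\setminus\Omega_0)\cup\{x\in\Omega_0:f_0(x)=x\}$$

is thin.

Call a compact, relatively open subset $A$ of $T$ a *block*. Choose a bounded open set $O$ with $O\cap T=\overline O\cap T=A$, and define

$$i(A)=\deg(\mathrm{id}-\tilde f,O,0),$$

where $\tilde f$ is any continuous extension of $f_0|_{\partial O}$. One may take $\tilde f=f_0$ outside an arbitrarily small neighborhood of $A$. So, by excision and additivity of the Brouwer degree, $i(A)$ is independent of $O$ and is additive on disjoint blocks. By (T1) there is a bounded open set $O\supset K$ whose boundary misses $T$. Since $f_0$ takes values in $K$, we have $i(O\cap T)=1$ for this $O$.

Let $B$ be the closed set of points of $T$ every neighborhood of which contains a block $A$ with $i(A)\ne0$. A block disjoint from $B$ splits into finitely many small blocks on which $i$ vanishes, so $i$ vanishes on it. Hence $B\neq\emptyset$. Take $U,f,\Omega,W$ for this $B$, and a block $A\subset U$ with $i(A)\ne0$.

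For $x\in A\cap B$ choose a closed ball $D\subset U$ centered at $x$ with $D\cap T\subset A$. By (b), $\{x\}$ is a component of the compact set $D_0=(D\setminus\Omega)\cup\{x\}$. By (T2), there is a clopen subset $P$ of $D_0$ with $x\in P\subset\operatorname{int}D$. Apply (T1) to $P$, to $(D_0\setminus P)\cup(R^m\setminus\operatorname{int}D)$ and to the thin set $T\cup E$. We obtain an open set $O_x\ni x$ with

$$\overline O_x\subset D,\qquad\partial O_x\subset\Omega\setminus(T\cup E).$$

Let $O$ be a finite union of these sets covering $A\cap B$. The block $A\setminus O$ misses $B$, so $i(O\cap T)=i(A)\ne0$.

For $x\in\partial O$, the segment $[f_0(x),f(x)]$ lies in $G(x)$ and hence misses $x$. The degree can therefore be computed with $f$ in place of $f_0$. But $f|_{\partial O}$ extends continuously to a map $\overline O\to W$, which has no fixed point by (a). Thus $i(O\cap T)=0$, a contradiction. $\square$

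## 3 NONEXISTENCE AND EXISTENCE RESULTS

We call a constraint $g$ *regular* if it is Lipschitz and $M^\circ=M\cap\operatorname{int}K$ is locally bi-Lipschitz homeomorphic to open subsets of $R^d$. This holds if $g$ is a Lipschitz function of $x'$ alone. It also holds if $g$ is $C^1$ and $Dh_g$ is surjective on $M$.

THEOREM 3.1 *For a regular constraint $g$ the following are equivalent:*

*(a) $IQVI(K,\Gamma_g,\Phi,\psi)$ has a solution for all admissible data;*

*(b) it has a solution for all admissible data in which $C$ is a singleton and $\psi=\psi(x,y)$ is bounded and separately continuous on $K\times K$;*

*(c) there is $x_0\in K$ such that $g_y=g_{x_0}$ for all $y\in\Gamma_g(x_0)$.*

*Proof* Assume (c) and put $D=\Gamma_g(x_0)\subset M$. The multifunction $F:D\to2^D$ has convex values and open lower sections. If its values were all nonempty, a partition of unity and Brouwer's theorem would give it a fixed point. So (a) follows from Proposition 2.1. Clearly (a) implies (b).

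Suppose that (c) fails. Then $g$ is not constant on any component of $M^\circ$. Indeed, if $g=g_{x_0}$ on a component, that component is a closed subset of $L(x_0)\cap\operatorname{int}K$. It is also open in this convex set, by invariance of domain. The two sets then coincide, and (c) follows by continuity.

Call $x_0\in M^\circ$ *good* if there is a bi-Lipschitz chart $\gamma$ of $M^\circ$, with $\gamma(0)=x_0$, such that $\zeta\mapsto g_{\gamma(\zeta)}$ has a nonzero Fréchet derivative at $0$. By Rademacher's theorem, each component has infinitely many good points. At a good point we fix:

* such a chart $\gamma$, and a unit vector $\tau\in R^d$ along which the derivative $\ell\in\mathcal A$ is nonzero;
* a coordinate function $\lambda:R^d\to R$ of $\ell$ that is not identically zero;
* a line through $0$ in $R^d$ containing $\nabla\lambda$, and the orthogonal projection $P$ onto it.

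The following lemma confines the topological obstruction to narrow cusps at good points.

LEMMA 3.1 *There is a bounded map $v:M\to R^d\setminus\{0\}$, continuous outside a finite set $S_0$ of good points, such that:*

*(i) for each $x\in M$, the point of $L(x)$ over $x'+tv(x)$ belongs to $K$ for small $t>0$;*

*(ii) for $x_0\in S_0$, the vector $e=v(x_0)$ spans the range of $P$, and $(I-P)v(x)\to0$ as $x\to x_0$;*

*(iii) for $x_0\in S_0$, if $\zeta_j\to0$ and $v(\gamma(\zeta_j))\ne e$ for all $j$, then $\zeta_j/|\zeta_j|\to\tau$.*

*Proof* Start with $v(x)=p(x)'-a-x'$, where $a\in R^d$ is small. The point of $L(x)$ over $x'+v(x)$ stays in a fixed compact subset of $\operatorname{int}K$. So the zeros of $v$ lie in a fixed compact subset of $M^\circ$. By the area formula in finitely many charts, we can choose $a$ so that there are finitely many zeros. Composing $v$ with a compactly supported homeomorphism of $M^\circ$, we move the zeros to good points. These form $S_0$.

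We now modify $v$ near each $x_0\in S_0$. Rescale the charts so that they map the closed unit ball onto pairwise disjoint sets. Choose a unit vector $e$ in the range of $P$. If $d=1$, give it the sign of $v(\gamma(-\tau))$. The restriction of $v\circ\gamma$ to the unit sphere is homotopic in $R^d\setminus\{0\}$ to a map $\mu$ equal to $e$ near $-\tau$. Use this homotopy to redefine $v\circ\gamma$ on $1/2\le|\zeta|\le1$.

For $0<r\le1/2$, let $T_r$ be the self-map of the sphere given by multiplication by $2r$ in stereographic coordinates with $-\tau$ at the origin and $\tau$ at infinity. For $d=1$ this is the identity. Put $v(x_0)=e$ and

$$v(\gamma(r\sigma))=\big(P+2r(I-P)\big)\mu(T_r\sigma),\qquad|\sigma|=1.$$

The new map has no zeros and satisfies (ii). As $r\to0$, $T_r\to-\tau$ uniformly outside every neighborhood of $\tau$, which gives (iii). Property (i) is automatic in $\operatorname{int}K$. On $\partial K$ it holds by convexity, since $v$ was not changed there. The lemma is proved.

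Near each $x_0\in S_0$ put $b=\beta\,(v-e)$, where $\beta$ is a continuous cutoff function supported inside the chart and equal to $1$ near $x_0$. Put $b=0$ elsewhere. Then $b$ is bounded, $b=0$ on $S_0$, and $u=v-b$ is continuous on $M$. For $x=\gamma(\zeta)$ with $\zeta\ne0$ put

$$\theta(x,y)=\max\{0,\,1-|y''-g_x(y')|/|\zeta|^2\}.$$

Choose a smooth, compactly supported function $\chi$ on $R^d$ with $\chi(0)=1$. Take its support so small that, whenever $x_0\in S_0$ and $\lambda(x_0')\ne0$, the function $\lambda$ has no zero in $x_0'+\operatorname{supp}\chi$. For $x\in M$, $y\in K$ and $\eta=y'-x'$ define

$$\psi(x,y)=\delta\langle u(x),\eta\rangle+\delta\,\theta(x,y)\chi(\eta)\langle b(x),\eta\rangle-|\eta|^2,\tag{1}$$

where the middle term means $0$ if $b(x)=0$.

On $\Gamma_g(x)$ we may replace $\theta$ by $1$. For a sufficiently small $\delta>0$, independent of $x$, the resulting function of $\eta$ is concave. It vanishes at $\eta=0$ and has gradient $\delta v(x)$ there. By (i), it is positive somewhere on $\Gamma_g(x)$. So there is no solution.

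The function $\psi$ is bounded, continuous in $y$, and continuous in $x$ outside $S_0$. Fix $x_0\in S_0$ and $y\in K$. Suppose that the middle term of (1) stays away from zero along a sequence $x_j=\gamma(\zeta_j)\to x_0$. Then $b(x_j)\ne0$, so $\zeta_j/|\zeta_j|\to\tau$ by (iii). Also $\theta(x_j,y)>0$, so

$$g_{x_j}(y')=y''+O(|\zeta_j|^2).$$

This gives first $g_{x_0}(y')=y''$ and then, after division by $|\zeta_j|$, $\ell(y')=0$. Thus $\lambda(y')=0$. Since $y'-x_0'\in\operatorname{supp}\chi$, the choice of $\chi$ forces $\lambda(x_0')=0$. Hence $\nabla\lambda\ne0$ and $P(y'-x_0')=0$. Now (ii) yields $\langle b(x_j),y'-x_j'\rangle\to0$, a contradiction.

So $x\mapsto\psi(x,\cdot)$ is continuous from $M$ into the locally convex space of continuous functions on $K$ with pointwise convergence. Dugundji's extension theorem extends it continuously to $K$, with values in the convex hull of its range. The resulting data are admissible and violate (b). $\square$

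The simplest case can be written down with the textbook example of a separately continuous function that is not continuous.

*Example 3.1* Let $K=[-1,1]^2$, let $C$ be a singleton, and let $\Gamma(x)=[-1,1]\times\{x_1/2\}$. With $t=\max\{x_1,0\}$ and $s=2y_2$, put

$$\psi(x,y)=\Big(1-\frac{4ts}{t^2+s^2}\Big)(y_1-x_1),$$

where the fraction is $0$ if $t=s=0$. This function is bounded and separately continuous. On $\Gamma(x)$ it equals $y_1-x_1$ if $x_1\le0$, and $x_1-y_1$ if $x_1>0$. Thus the data are admissible. Taking $y_1=1$ in the first case and $y_1=-1$ in the second shows that there is no solution. Composition with a retraction onto a parallelogram transfers the example to every compact convex set of dimension at least two.

We turn to rough constraints. Say that $\ell\in\mathcal A$ *cuts* an open ball $V\subset R^d$ if $\ell$ is surjective and has a zero in $V$. This is an open condition on $\ell$. For $c=1$ it means that $\ell$ takes both signs on $V$.

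A constraint $g$ is *tangled* if, for every continuum $S\subset M$, every $x\in S$ and every open ball $V\subset K'$, there is $\xi\in S$ such that $g_\xi-g_x$ cuts $V$. Geometrically, $L(\xi)$ crosses $L(x)$ transversally over $V$. A tangled constraint never satisfies condition (c) of Theorem 3.1.

THEOREM 3.2 *Let $g$ be a tangled constraint and let the data be admissible. Assume one of the following:*

*($\alpha$) $c=1$ and $\Lambda$ is a Borel set;*

*($\beta$) $\varphi$ is real-valued and separately continuous on $M\times K$.*

*Then $IQVI(K,\Gamma_g,\Phi,\psi)$ has a solution.*

*Proof* Suppose not. Then $F(x)\ne\emptyset$ for all $x\in M$. Extend $g$, $L$, $\Gamma_g$ and $p$ to $R^m$ by composition with the nearest point projection onto $K$, keeping the same set $M\subset K$. Put $G=F$ on $M$ and $G=\Gamma_g$ outside $M$. Then $G$ has convex values and no fixed point. We shall verify the hypothesis of Proposition 2.2.

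The first lemma is a version of Baire's classical argument for separately continuous functions. A ball is called rational if its center and radius are rational.

LEMMA 3.2 *Let $x\in M$ and write $y_q=(q,g_x(q))$. There are a rational open ball $V=V(x)$, an integer $n=n(x)\ge1$ and a meagre set $N\subset V$ such that $x'\notin\overline V$, $y_q\in\operatorname{int}K$ for $q\in V$, and*

$$\varphi(\xi,y_q)>0\quad\text{whenever }q\in V\setminus N,\ \xi\in M,\ |\xi-x|<1/n.\tag{2}$$

*In case ($\beta$) one can take $N=\emptyset$.*

*Proof* The set $O=\{q:y_q\in F(x)\cap\operatorname{int}K\}$ is nonempty and open, and $x'\notin O$.

In case ($\alpha$), let $O_n$ consist of the $q\in O$ such that $\varphi(\xi,y_q)>0$ for all $\xi\in M$ with $|\xi-x|<1/n$. By (A2) these sets cover $O$. Each $O\setminus O_n$ is a projection of a Borel set, so it is analytic and has the Baire property [8, Theorem 21.6]. Hence some $O_n$ is comeagre in a rational ball whose closure lies in $O$.

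In case ($\beta$), define $O_n$ with the inequality $\varphi(\xi,y_q)\ge1/n$. These sets are closed in $O$ and cover it, so one of them contains such a ball. The lemma is proved.

For $x\in M$ define the open set

$$\Sigma(x)=\{\xi\in R^m:|\xi-x|<1/n(x),\ g_\xi-g_x\text{ cuts }V(x)\}.$$

For $\xi\in\Sigma(x)$ put

$$H(x,\xi)=\{y\in L(x)\cap L(\xi):y'\in V(x)\}.$$

This is a nonempty convex subset of $\Gamma_g(\xi)$. A zero of a surjective affine map can be continued continuously under small perturbations of the map. So, by a partition of unity, $H(x,\cdot)$ has a continuous selection on $\Sigma(x)$.

LEMMA 3.3 *The set $E(x)=\{\xi\in M\cap\Sigma(x):H(x,\xi)\not\subset F(\xi)\}$ is thin.*

*Proof* In case ($\beta$) it is empty by (2). In case ($\alpha$), cover $N$ by closed nowhere dense sets $N_j\subset R^d$, and write $\ell_\xi=g_\xi-g_x$.

Let $\xi\in E(x)$ and $D=\{q\in V:\ell_\xi(q)=0\}$. This is a relatively open convex subset of a hyperplane. If $D\setminus\bigcup_jN_j$ were dense in $D$, its convex hull would be $D$. Then (2) and the convexity of $F(\xi)$ would give $H(x,\xi)\subset F(\xi)$. So by Baire's theorem some $N_j$ contains a nonempty relatively open part of $D$. Consequently $\xi$ belongs to one of the countably many sets

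$$E_{j,W}=\{\xi\in M:\ell_\xi\text{ cuts }W\text{ and has no zero in }W\setminus N_j\},$$

where $W\subset V$ is a rational open ball. Each $E_{j,W}$ is a difference of two open subsets of $M$, hence is $\sigma$-compact. It remains to show that it contains no continuum $S$.

Suppose it does. For $q\in W\setminus N_j$, the number $\ell_\xi(q)$ is nonzero on $S$, so its sign does not depend on $\xi\in S$. Thus the functions $\ell_\xi$, $\xi\in S$, have the same signs on a dense subset of $W$. As they all cut $W$, they have the same zero hyperplane. They are therefore multiples of one nonconstant affine function $\ell$. So are the differences $g_{\xi}-g_{\xi_0}$ for $\xi,\xi_0\in S$. None of these differences cuts a ball in $W\setminus\ell^{-1}(0)$, contrary to the assumption that $g$ is tangled. The lemma is proved.

For each rational ball $V$, let $\Omega_V$ be the union of the sets $\Sigma(x)$ with $V(x)=V$. Choose countably many of these sets with the same union. Let $E$ be the union of the corresponding sets $E(x)$, over all $V$. Then $E$ is thin. Patching the chosen selections of $H(x,\cdot)$ gives a local selection $f_V:\Omega_V\to K$ of $G$ with $f_V(\xi)'\in V$.

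Let $B\subset R^m$ be nonempty and closed. If $B$ has a point $x\notin M$, then $p(x)\ne x$. The hypothesis of Proposition 2.2 then holds with $f=p$ on a small ball $U=\Omega$ around $x$.

Now let $B\subset M$. By Baire's theorem, there are $V$, $n$ and an open set $U$ meeting $B$ such that

$$A=\{x\in B\cap U:V(x)=V,\ n(x)=n\}$$

is dense in $B\cap U$. Fix $q_0\in V$ and shrink $U$ around a point of $A$. By Lemma 3.2 we can arrange that $U$ misses $W=\overline V\times R^c$ and that $(q_0,g_\xi(q_0))\in K$ for all $\xi\in U$. Put

$$\Omega=(U\cap\Omega_V)\cup(U\setminus M).$$

Patch $f_V$ on the first set with $\xi\mapsto(q_0,g_\xi(q_0))$ on the second. This gives a local selection on $\Omega$ with values in $W$, so (a) of Proposition 2.2 holds.

To check (b), suppose that a continuum $S\subset U\setminus\Omega\subset M\setminus\Omega_V$ contains a point $x\in B$. By (T3) we may assume that $\operatorname{diam}S<1/n$. Since $g$ is tangled, $g_\xi-g_x$ cuts $V$ for some $\xi\in S$. For $x_1\in A$ close enough to $x$, we then have $\xi\in\Sigma(x_1)\subset\Omega_V$, which is impossible.

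Proposition 2.2 now gives a fixed point of $G$. This contradiction proves the theorem. $\square$

We next determine how rough a generic constraint must be. Let $\omega$ be a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$. Let $\mathcal X_\omega$ be the closure of the polynomial maps $K\to\mathcal A$ in the norm

$$\sup_x\|g_x\|+\sup_{x\ne\xi}\frac{\|g_x-g_\xi\|}{\omega(|x-\xi|)}.$$

The constraints in this Banach space form an open set $\mathcal G_\omega$.

If $d$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, its Radon–Hurwitz number is $\rho(d)=8a+2^b$. For $c\le\rho(d)$, the Hurwitz–Radon theorem [11] provides real $d\times d$ matrices $J_1,\dots,J_c$ such that

$$\Big|\sum_j\alpha_jJ_js\Big|=|\alpha|\,|s|\qquad(\alpha\in R^c,\ s\in R^d).\tag{3}$$

The case $c=1$ is allowed for every $d$, with $J_1=I$.

THEOREM 3.3 *(a) Suppose that $\omega(t)/t$ is bounded. For every $g$ in an open dense subset of $\mathcal G_\omega$, there are admissible data, with $C$ a singleton and $\psi$ bounded and separately continuous, for which $IQVI(K,\Gamma_g,\Phi,\psi)$ has no solution.*

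*(b) Suppose that $\omega(t)/t\to\infty$ as $t\to0$ and that $c\le\rho(d)$. Then the tangled constraints form a dense $G_\delta$ subset of $\mathcal G_\omega$. For each of them the problem has a solution for all admissible data satisfying ($\alpha$) or ($\beta$). For $c\le\rho(d)$, the same holds in the space of all continuous constraints with the uniform norm.*

*Proof* (a) Here the norm is equivalent to the $C^1$ norm. The constraints for which $Dh_g$ is surjective on $M_g$ form an open set, and they are regular. Failure of condition (c) of Theorem 3.1 is also an open property. Indeed, let $g^k\to g$, where $g^k$ satisfies (c) at $x_k$ and $x_k\to x_0$. Each $y\in L(x_0)\cap\operatorname{int}K$ is a limit of points of $\Gamma_{g^k}(x_k)$. Hence $g_y=g_{x_0}$, and $g$ satisfies (c).

To prove density, take a polynomial constraint. Add $\varepsilon|x|^{2n}$ to one coordinate of the constant term of $g_x$, where $2n$ exceeds the degree of $g$ and $\varepsilon>0$ is small. The new map is constant on no segment, so (c) fails. By Sard's theorem, adding a suitable small constant vector makes $0$ a regular value of $h_g$. Theorem 3.1 now applies.

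(b) We follow the Banach–Mazurkiewicz scheme for nowhere differentiable functions. Since $\omega(t)/t\to\infty$, uniform convergence with bounded Lipschitz constants implies convergence in the norm of $\mathcal X_\omega$. In particular, $\mathcal X_\omega$ contains all Lipschitz maps.

For $n\ge1$ and a rational open ball $V\subset K'$, let $\mathcal B_{n,V}$ be the set of $g\in\mathcal G_\omega$ with the following property: there are a continuum $S\subset M_g$ of diameter at least $1/n$ and a point $x\in S$ such that no $g_\xi-g_x$, $\xi\in S$, cuts $V$. These countably many sets cover exactly the constraints that are not tangled. Each is closed, because the continua in $K$ of diameter at least $1/n$ form a compact set in the Hausdorff metric and cutting is an open condition. We show that the complement of $\mathcal B_{n,V}$ is dense.

Take a polynomial constraint $g^0$ and a cube $Q$ containing $K$ in its interior. Interpolate $h_{g^0}$ on a fine standard triangulation of $Q$, and add a small multiple of $x''$. In this way we obtain piecewise affine maps $h$, uniformly close to $h_{g^0}$ and with bounded Lipschitz constants, such that $\partial h/\partial x''$ is invertible on every simplex. Put

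$$g_x(q)=g^0_x(q)+h(x)-h_{g^0}(x).$$

Then $h_g=h$, and $g$ is as close to $g^0$ as we wish. It suffices to approximate this $g$.

The zero set $\Delta$ of $h$ in $Q$ lies in finitely many graphs of affine maps $R^d\to R^c$. Hence there is a constant $\kappa_0$ with

$$\operatorname{diam}S\le\kappa_0\operatorname{diam}S'\quad\text{for every connected }S\subset\Delta.\tag{4}$$

Indeed, each coordinate of $x''$ ranges over an interval on $S$, and this interval is covered by a fixed number of sets of diameter $O(\operatorname{diam}S')$.

Let $V$ have center $q_0$ and radius $r$. Put $s(u)=(\sin u_1,\dots,\sin u_d)$. For $a\in R^d$ define $J(a):R^d\to R^c$ by $J(a)\eta=(\langle J_ja,\eta\rangle)_{j\le c}$. For parameters $\kappa,\nu>0$ put

$$w_u(q)=\frac\kappa\nu J(s(\nu u))(q-q_0),\qquad\Theta(x)=\big(x',\,x''-w_{x'}(x')\big),\qquad g^\nu_x=g_{\Theta(x)}+w_{x'}.$$

For fixed $\kappa$ and $\nu\to\infty$, the maps $g^\nu$ converge to $g$ uniformly on $K$ with bounded Lipschitz constants. So $g^\nu\to g$ in $\mathcal G_\omega$. Moreover $h_{g^\nu}=h\circ\Theta$, so $\Theta(M_{g^\nu})\subset\Delta$.

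Let $S\subset M_{g^\nu}$ be a continuum of diameter at least $1/n$, and let $x\in S$. For large $\nu$, (4) applied to $\Theta(S)$ gives $\operatorname{diam}S'\ge1/(2n\kappa_0)$. So, for all large $\nu$ independently of $S$ and $x$, the set $S$ leaves the cylinder

$$\{\xi:|\xi'-x'|_\infty\le2\pi/\nu\}.$$

Let $S_1$ be the component of $x$ in the intersection of $S$ with this cylinder. By (T3), one of the functions $\nu\xi_i$, $i\le d$, runs through a full period of the sine on $S_1$. Hence there is $\xi\in S_1$ with

$$|s(\nu\xi')-s(\nu x')|\ge1.\tag{5}$$

Apply (4) to $\Theta(S_1)$. Since $g$ is Lipschitz, we obtain

$$(g_{\Theta(\xi)}-g_{\Theta(x)})(q)=A(q-q_0)+b,\qquad\|A\|,|b|\le\kappa_1/\nu,$$

where $\kappa_1$ does not depend on $\kappa$, $\nu$, $S$ or $x$. Therefore $g^\nu_\xi-g^\nu_x$ has the value $b$ at $q_0$ and the linear part

$$A+\frac\kappa\nu J\big(s(\nu\xi')-s(\nu x')\big).$$

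By (3) and (5), the transpose of this linear map is bounded below by $(\kappa-\kappa_1)/\nu$. Fix $\kappa>\kappa_1+\kappa_1/r$. Then $g^\nu_\xi-g^\nu_x$ is surjective and has a zero within distance $\kappa_1/(\kappa-\kappa_1)<r$ of $q_0$. So it cuts $V$, and $g^\nu\notin\mathcal B_{n,V}$ for large $\nu$.

Baire's theorem and Theorem 3.2 give the conclusion. The argument applies unchanged to the uniform norm. $\square$

For one equation, a single lacunary series of Weierstrass type repairs a whole class of constraints.

*Example 3.2* Let $c=1$, let $(q_k)$ be a dense sequence in $K'$, and put

$$w_u(q)=\sum_{k\ge1}\frac{k!}{2^{k^2}}\,\big\langle s(2^{k^2}u),\,q-q_k\big\rangle.$$

This map is Hölder continuous of every order $\alpha<1$, because $\sum_kk!\,2^{-(1-\alpha)k^2}<\infty$. Let $g^0$ be any constraint that is a Lipschitz function of $x'$ alone. We claim that $g_x=g^0_x+\varepsilon w_{x'}$ is tangled for all small $\varepsilon\ne0$.

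The set $M_g$ is a graph over its projection, so every continuum $S\subset M_g$ has $\operatorname{diam}S'>0$. Let $x\in S$ and $\nu=2^{k^2}$ with $k$ large. As above, there is $\xi\in S$ satisfying (5) with $|\xi'-x'|_\infty\le2\pi/\nu$. The $k$-th term of $g_\xi-g_x$ vanishes at $q_k$ and has gradient of length at least $|\varepsilon|k!/\nu$. The other terms, including the contribution of $g^0$, have total norm

$$O\Big(\nu^{-1}\sum_{j<k}j!+\sum_{j>k}j!\,2^{-j^2}\Big)=o(k!/\nu).$$

Given a ball $V\subset K'$, choose a large $k$ with $q_k$ in the concentric ball of half the radius. Then $g_\xi-g_x$ cuts $V$, which proves the claim.

In particular, replace the equation $y_2=x_1/2$ of Example 3.1 by

$$y_2=\frac{x_1}2+\varepsilon\sum_{k\ge1}\frac{k!}{2^{k^2}}\sin(2^{k^2}x_1)\,(y_1-q_k).$$

For small $\varepsilon\ne0$, the new problem has a solution for all data that are admissible for it and have a Borel set $\Lambda$.

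The closing discussion of [9] presents joint closedness as part of the cost of omitting interior points in normed spaces. Theorem 3.1 shows that, with concavity only on $\Gamma(x)$, separate closedness is already insufficient in finite dimensions for every regular equality constraint outside the trivial case (c). Theorems 3.2 and 3.3 show that crossings of nearby constraint sets can take over the role of interior points. For $c\le\rho(d)$ this happens generically as soon as the Lipschitz modulus is relaxed at all.

Conditions ($\alpha$) and ($\beta$) are additions to the hypotheses of [9], and we do not know whether the Borel assumption in ($\alpha$) can be removed. We also leave open the generic behavior of rough systems with $c>\rho(d)$.

## References

[1] Aubin, J. P., 1979, *Mathematical Methods of Game and Economic Theory*, North-Holland.

[2] Castellani, M., Giuli, M., and Pappalardo, M., 2018, A Ky Fan minimax inequality for quasiequilibria on finite-dimensional spaces. *Journal of Optimization Theory and Applications*, **179**; arXiv:1712.03583.

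[3] Cubiotti, P., 1995, Existence of solutions for lower semicontinuous quasiequilibrium problems. *Computers and Mathematics with Applications*, **30**, 11–22.

[4] Cubiotti, P., and Yao, J. C., 1997, Discontinuous implicit quasi-variational inequalities with applications to fuzzy mappings. *Mathematical Methods of Operations Research*, **46**.

[5] Cubiotti, P., and Yao, J. C., 2007, Discontinuous implicit generalized quasi-variational inequalities in Banach spaces. *Journal of Global Optimization*, **37**.

[6] Engelking, R., 1978, *Dimension Theory*, North-Holland.

[7] Hamilton, O. H., 1957, Fixed points for certain noncontinuous transformations. *Proceedings of the American Mathematical Society*, **8**, 750–756.

[8] Kechris, A. S., 1995, *Classical Descriptive Set Theory*, Springer.

[9] Kien, B. T., Wong, N. C., and Yao, J. C., 2007, On the solution existence of implicit quasivariational inequalities with discontinuous multifunctions. *Optimization*, **56**.

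[10] Nadler, S. B., 1992, *Continuum Theory: An Introduction*, Marcel Dekker.

[11] Shapiro, D. B., 2000, *Compositions of Quadratic Forms*, de Gruyter.

[12] Stallings, J., 1959, Fixed point theorems for connectivity maps. *Fundamenta Mathematicae*, **47**, 249–263.
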